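# UNLABELED SENSING ON EQUALLY SPACED GRIDS: AMBIGUITIES AND UNIQUENESS GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With equally spaced sampling, unlabeled measurements cannot distinguish a signal from its rotations and reflections along the grid. We ask how many samples are needed to exclude essentially different solutions. We consider a periodic signal with frequencies at most $d$, observed without noise and in unknown order on an unknown subset of an $N$-point grid. Two signals are called equivalent if they differ by rotation, reflection and a rescaling of the frequencies. For odd $N$, we show that inequivalent signals share at most $8d^2$ samples. The constant is sharp: for every $d\ge3$, infinitely many odd $N$ admit a pair sharing at least $8d^2-12d+4$ samples. For prime $N>2d^2$, in contrast, inequivalent signals share only $O(d\log^4 2d)$ samples, however large $N$ is and wherever the samples lie. This is optimal up to the logarithmic factor.

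***Index Terms***— Unlabeled sensing, Bandlimited signals, Unknown sampling locations, Roots of unity

## 1. INTRODUCTION

Imagine a probe that moves along a circular track with $N$ equally spaced marks. It stops at a few marks and records the value of a bandlimited field, but keeps neither the positions nor the order of its readings. Clearly, the readings cannot reveal where the track starts or in which direction it runs. Do they determine everything else, even if the probe has visited only a tiny fraction of the marks?

This is an *unlabeled sensing* problem,
$$\boldsymbol y=\boldsymbol{P\Phi x},\tag{1}$$
where $\boldsymbol x\in\mathbb R^K$ holds the Fourier coefficients, $\boldsymbol\Phi\in\mathbb R^{N\times K}$ evaluates the field on the grid, and $\boldsymbol P$ selects $M$ distinct rows in an unknown order. Elhami et al. [1] studied the case $K=2$, $M=N$. They observed that equally spaced sampling vectors produce multiple solutions through rotations and reflections, and introduced exponentially spaced vectors to break these symmetries. Their uniqueness lemma, however, only compares signals of equal norm. It leaves open whether symmetry is the only source of ambiguity.

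For generic matrices, $M=2K$ samples suffice [2, 3], but this says nothing about a fixed Fourier matrix. Sampling at unknown grid positions has been approached numerically in [4] and through a statistical model of the positions in [5]. To our knowledge, the worst-case number of samples has not been studied. The best bound we can extract from the literature is $44d^2$, where $d$ is the bandwidth. It follows from the theorem of Beukers and Smyth [6] on roots of unity lying on a curve. The refinement in [7] concerns the orders of such points and involves the genus, which here can be of order $d^2$.

In this paper, we show that the answer depends on the arithmetic of $N$. Over odd grids, the worst case is $8d^2-O(d)$ samples, about $2K^2$ rather than $2K$. The upper bound adapts the argument of [6], and we construct signals that nearly attain it. We then show that on prime grids with $N>2d^2$ a nearly linear number of samples suffices, independently of $N$. As a by-product, we remove the equal-norm assumption in [1] for nine or more sampling vectors.

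## 2. PROBLEM STATEMENT

A *signal* is a Laurent polynomial
$$f(z)=\sum_{|j|\le d}f_jz^j$$
that is real on the unit circle. Thus $K=2d+1$, with $d\ge1$. The grid consists of the powers of $\zeta=e^{2\pi i/N}$.

Signals $f$ and $g$ are *equivalent* if
$$f(z_0z)=h(z^m),\qquad g(w_0z)=h(z^n)\tag{2}$$
for some Laurent polynomial $h$, nonzero integers $m,n$ and $|z_0|=|w_0|=1$. When both signals have least period $2\pi$ in the angle, this means that they differ by a rotation or a reflection. Other exponents must be allowed because $z\mapsto z^m$ permutes the grid whenever $m$ is coprime to $N$.

A *matching* of $f$ and $g$ is a set $S\subset\mathbb Z_N^2$, with pairwise distinct first coordinates and pairwise distinct second coordinates, such that
$$f(\zeta^a)=g(\zeta^b)\qquad\text{for all }(a,b)\in S.\tag{3}$$
Let $A(N,d)$ be the largest size of a matching of two inequivalent signals. For $M\le N$, the samples in (1) determine every signal up to equivalence exactly when $M>A(N,d)$. If $N>2d$, then $A(N,d)\ge2d$: take a nonzero $f$ vanishing at $2d$ grid points, and $g=2f$.

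The theorem of [6] concerns a Laurent polynomial in $z,w$ with no factor $z^mw^n-\omega$, where $\omega$ is a root of unity. It bounds the number of zeros in roots of unity by $22$ times the area of the Newton polygon. The polygon of $f(z)-g(w)$ has area at most $2d^2$, and such binomial factors force equivalence for nonconstant signals (see Section 3.2). This gives the benchmark $A(N,d)\le44d^2$.

## 3. QUADRATIC AMBIGUITY

We begin with a simple example. Write $c(z)=z+z^{-1}$.

**Lemma 1.** *If a prime power $n$ divides $N$ and $2d<n\le d(d-1)$, then $A(N,d)\ge n$.*

*Proof.* Choose $e\in\{d-1,d\}$ coprime to $n$ and write $n=re+e'$ with $0<e'<e$. Then $2\le r\le d$. Put
$$f=c(z)+2c(z^r),\qquad g=c(z^e)+2c(z^{e'}).$$
We have $g(z)=f(z^e)$ whenever $z^n=1$, which gives a matching of size $n$. The larger amplitude lies at the higher frequency in $f$ and at the lower frequency in $g$, so the signals are inequivalent. □

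For instance, if $d\ge5$ and $N\ge d^2$ is a power of two, then $A(N,d)>d(d-1)/2$. Over odd grids, we can determine the leading constant.

**Theorem 1.** *For odd $N$, we have $A(N,d)\le8d^2$. For every $d\ge3$, there are infinitely many odd $N$ with $A(N,d)\ge8d^2-12d+4$.*

### 3.1. Construction

We read the two-dimensional field $F(u,v)=c(u)+c(v)$ along two closed paths. Each crossing of one path with a symmetric copy of the other produces a common sample.

Let $r$ be the largest odd integer not exceeding $d$. Let $\xi,\eta$ be roots of unity of distinct prime orders $q_1,q_2>2d^2$. Define the injective paths
$$\Gamma_1(z)=(z^r,\xi z),\qquad \Gamma_2(w)=(w^d,\eta w^{d-1}),$$
and set $f=F\circ\Gamma_1$ and $g=F\circ\Gamma_2$. Their frequency ratios are $r$ and $d/(d-1)$, so they are inequivalent.

The field $F$ is invariant under the eight maps $\gamma$ generated by inverting and exchanging coordinates. For each $\gamma$, the equation
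$$\Gamma_1(z)=\gamma\Gamma_2(w)$$
is a system of two monomial equations. The absolute determinant $\delta_\gamma$ of its exponent matrix is one of
$$r(d-1)\pm d,\qquad rd\pm(d-1),$$
each occurring twice. These numbers are odd. The system has $\delta_\gamma$ solutions, which are pairs of roots of unity of orders dividing $q_1q_2\delta_\gamma$. If $N$ is any odd multiple of $q_1q_2\prod_\gamma\delta_\gamma$, we obtain
$$\sum_\gamma\delta_\gamma=4r(2d-1)\ge8d^2-12d+4$$
triples $(z,w,\gamma)$ with $z,w$ on the grid and $f(z)=g(w)$.

Suppose that two triples share $z$. Their maps $\gamma,\gamma'$ differ, so $\Gamma_1(z)$ lies on both $\gamma\Gamma_2$ and $\gamma'\Gamma_2$. If $\gamma^{-1}\gamma'$ is $(u,v)\mapsto(u^{-1},v^{-1})$, these curves are disjoint, because $u^{1-d}v^d=\eta^d\ne\eta^{-d}$ on $\Gamma_2$. Otherwise, their intersection is given by a monomial system with absolute determinant $2d(d-1)$ or $d^2\pm(d-1)^2$. This determinant is nonzero and smaller than $q_1$, so every intersection point has order coprime to $q_1$. But $v^r/u=\xi^r$ has order $q_1$ on $\Gamma_1$, a contradiction.

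The same argument, with determinants $2r$ and $r^2\pm1$ and the prime $q_2$, shows that no two triples share $w$. The solutions therefore form a matching, which proves the lower bound.

### 3.2. Uniqueness

For the upper bound, we use the squaring argument of Beukers and Smyth [6]. Let $f,g$ be inequivalent. If one is constant, a matching has at most $2d$ pairs. Otherwise, factor $f(z)-g(w)$ into irreducible Laurent polynomials over $\mathbb C$. Newton polygons add under multiplication, so the areas belonging to the factors sum to at most $2d^2$. It suffices to show that a factor $G$ with area $\alpha$ vanishes at no more than $4\alpha$ pairs of grid points.

Suppose that $\alpha=0$ and $G$ vanishes at a grid pair $(z_0,w_0)$. Up to a unit, $G$ is $z^mw^{-n}$ minus a constant, with $m,n$ coprime. Hence $f(z_0t^n)=g(w_0t^m)$ identically, and $mn\neq0$ since the signals are nonconstant. Both sides are Laurent polynomials in $t^{mn}$. This gives (2), a contradiction.

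Now let $\alpha>0$. After multiplying by a monomial, we may assume that $G$ has a nonzero constant term. Its exponents generate a lattice of some index $I$ in $\mathbb Z^2$. A basis of this lattice gives monomials $u,v$ with $G=H(u,v)$, and the map $(z,w)\mapsto(u,v)$ is $I$-to-one. The polynomial $H$ is irreducible, its exponents generate $\mathbb Z^2$, and its polygon $\Delta$ has area $\alpha/I$.

Since $N$ is odd, some automorphism $\sigma$ of $\mathbb C$ sends $\zeta$ to $\zeta^2$. Every grid zero of $H$ is thus a zero of $H^\sigma(u^2,v^2)$, whose polygon is $2\Delta$. If $H$ divided this polynomial, so would the four pairwise non-associate irreducibles $H(\pm u,\pm v)$. This is impossible, since their product has polygon $4\Delta$. Bernstein's theorem [8] bounds the number of isolated common zeros in $(\mathbb C^*)^2$ by the mixed area
$$\operatorname{area}(3\Delta)-\operatorname{area}(\Delta)-\operatorname{area}(2\Delta)=4\alpha/I.$$
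Multiplying by $I$ completes the proof of Theorem 1. □

We can now return to the $n$ exponentially spaced unit vectors of [1], with angles $2\pi(2^{i-1}-1)/(2^n-1)$. Lemma 1 of [1] says that, for $n\ge4$, points *of equal norm* with the same unlabeled samples coincide.

**Corollary 1.** *For $n\ge9$, the $n$ unlabeled samples taken with these vectors determine every $\boldsymbol x\in\mathbb R^2$.*

*Proof.* The angles lie on an odd grid, and the signals are sinusoids of amplitude $\|\boldsymbol x\|$. By Theorem 1 with $d=1$, any two solutions are equivalent. They therefore have equal norm, and the cited lemma applies. □

## 4. UNIQUENESS ON PRIME GRIDS

By Lemma 1, even all $N$ samples can be ambiguous when $N$ is a prime in $(2d,d(d-1)]$. Larger primes behave very differently.

**Theorem 2.** *There is an absolute constant $C$ such that, for every prime $p>2d^2$,*
$$2d\le A(p,d)\le Cd\log^4(2d).$$

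The lower bound was given in Section 2. For the upper bound, let $D=\lceil C_0d\log^4(2d)\rceil\ge d$, where $C_0$ is a sufficiently large absolute constant. Suppose that two inequivalent signals have a matching $S\subset\mathbb F_p^2$ of size $M>3000D$. In particular, $p>3000D$.

We turn (3) into polynomial equations modulo $p$ and show that there are many independent ones. They force a large part of $S$ onto a curve of bounded degree, which turns out to be a line.

### 4.1. Reduction modulo $p$

After subtracting $g_0$ from both signals, (3) is a homogeneous linear system over $\mathbb Q(\zeta)$ with a nonzero solution satisfying $g_0=0$. It therefore has such a solution in $\mathbb Z[\zeta]$ whose entries are not all divisible by $1-\zeta$. Until the final step, $f$ and $g$ denote this solution, which need not be real.

Reduction at $1-\zeta$ is the classical route to Chebotarëv's theorem [9]. We also keep the higher-order terms. Put $E(t)=\sum_{n\le p-2}t^n/n!$. The $p$-th cyclotomic polynomial is $(X-1)^{p-1}$ modulo $p$, so $\zeta^a\mapsto E(at)$ defines a ring homomorphism
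$$\mathbb Z[\zeta]\to\mathbb F_p[t]/(t^{p-1}).$$
Write the images of $f_j$ and $g_j$ as $\sum_if_{j,i}t^i$ and $\sum_ig_{j,i}t^i$. Comparing coefficients of $t^n$ in (3) gives
$$P_n(a)=Q_n(b)\quad\text{on }S,\qquad0\le n\le p-2,\tag{4}$$
where
$$P_n(a)=\sum_{i=0}^n\Big(\sum_jf_{j,i}\,j^{n-i}\Big)\frac{a^{n-i}}{(n-i)!}\tag{5}$$
and $Q_n$ is defined in the same way from $g$.

Some $f_{j,0}$ or $g_{j,0}$ with $j\ne0$ is nonzero, since otherwise (4) with $n=0$ would also give $f_{0,0}=0$. Exchanging the signals if necessary, we assume that
$$J=\{j\ne0:f_{j,0}\ne0\}\subset[-d,d]$$
is nonempty. For $n\geq1$, the coefficient of $a^n$ in $P_n$ is $\mu_n/n!$, where $\mu_n=\sum_{j\in J}f_{j,0}j^n$.

Let $\mathcal P_n$ be the space of polynomials $P$ over $\mathbb F_p$ of degree at most $n$ that have a *partner* $Q$ of degree at most $n$, meaning that $P(a)=Q(b)$ on $S$. Then $P_n\in\mathcal P_n$ and $\mathcal P_n\mathcal P_{n'}\subset\mathcal P_{n+n'}$.

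### 4.2. Isolating frequencies

Many of the $\mu_n$ may vanish, so we must find out which degrees are reached by products of the $P_n$. For this purpose we construct a form, that is, a homogeneous polynomial, which singles out one tuple of frequencies up to sign.

The first lemma lets us impose a linear equation at a small cost in degree. Its last step borrows the extraction of $p$-th roots used for test ideals [10].

**Lemma 2.** *Let $B\subset[-R,R]$ be a set of integers with a nonzero element, where $R\ge2$. There are $L=O(\log R)$ and $z\in B^L$ with the following property. If $p>LR$, some form $\Psi\in\mathbb F_p[Z_1,\dots,Z_L,W]$ of degree $O(R\log^2R)$ satisfies $\Psi(z,0)\ne0$ and vanishes on $B^L\times(B\setminus\{0\})$.*

*Proof.* Let $n(L)$ be the largest number of distinct subset sums of a tuple in $B^L$. Then $n(0)=1$ and $n(L)\le LR+1$. Hence the first $L$ with $n(L+1)\le\frac32n(L)$ is $O(\log R)$. Let $z$ attain $n=n(L)$, and choose subset-sum forms $F_1,\dots,F_n$ with distinct values at $z$. The form
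$$\Psi_0=\prod_{i\ne j}(F_i-F_j)(F_i-F_j+W),$$
with the product over ordered pairs, has degree at most $2n^2$. It is nonzero at $(z,0)$ because $p>LR$.

Take $(y,w)\in B^L\times(B\setminus\{0\})$. The $2n$ integers $F_i(y)$ and $F_i(y)+w$ are subset sums of $(y,w)$, so they take at most $3n/2$ values. At least $n/2$ pairs of them coincide, and none of these pairs is $\{F_i(y),F_i(y)+w\}$. Thus $\Psi_0$ vanishes at $(y,w)$ to order at least $n/2$.

Put $r=\lceil2p(L+1)/n\rceil\le3p(L+1)/n$ and $X=(Z,W)$. The polynomial ring is free over its subring of $p$-th powers, with basis $X^\omega$ for $\omega\in\{0,\dots,p-1\}^{L+1}$. We can therefore write
$$\Psi_0^{\,r}=\sum_\omega G_\omega^{\,p}X^\omega,$$
where each $G_\omega$ is a form of degree at most $6n(L+1)$.

At each point $x=(y,w)$ above, the left side vanishes to order at least $p(L+1)$. It thus lies in the ideal generated by the $(X_i-x_i)^p$. By freeness, so does every $G_\omega^{\,p}$, and hence $G_\omega(x)=0$. At least one $G_\omega$ is nonzero at $(z,0)$, and we take it as $\Psi$. □

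The next proof uses a pigeonhole argument in the spirit of [11] to obtain a linear form with few possible values.

**Lemma 3.** *There are an integer $T$, a point $x\in J^T$ and a form $\Theta\in\mathbb F_p[X_1,\dots,X_T]$ of degree at most $D$ such that $\Theta(x)\ne0$ and $\Theta$ vanishes on $J^T\setminus\{x,-x\}$.*

*Proof.* Let $J_s$ be the set of sums of at most $s$ elements of $J\cup(-J)$, with repetitions allowed. For $s=1,2,4,\dots$, define
$$U_s=\{u\in\mathbb Z:2^lu\in J_{2s}\text{ for }0\le l\le s\}.$$
Then $J\subset U_1$, and every $u\in U_s$ satisfies $|u|\le2sd/2^s\le d$. Take the largest such $s$ with $U=U_s\ne\{0\}$, so that $s=O(\log2d)$.

The map $(u,u')\mapsto2^su-u'$ is injective on $U^2$. Indeed, a collision would give a nonzero $v$ with both $v$ and $2^sv$ in $U-U$, and hence $v\in U_{2s}$. The values of the map lie in $[-4sd,4sd]$, so
$$|U|^2\le8sd+1.\tag{6}$$
Let $u_+$ and $u_-$ be the largest and smallest positive elements of the symmetric set $U$. Apply Lemma 2 with $B=J_{6s}$ and $R=6sd$ to obtain $z$ and $\Psi$. The condition $p>LR$ holds because $p>D$.

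Any element of $J_r$ can be represented by a signed sum of at most $r$ fresh variables, each assigned a value in $J$. This linear form takes values in $J_r$ under every other assignment from $J$ as well. In this way, introduce:

- forms $u_l,v_l$, for $0\le l\le s$, representing $2^lu_+,2^lu_-\in J_{2s}$;
- forms $Z_1,\dots,Z_L$ representing $z_1,\dots,z_L\in J_{6s}$.

Altogether we use $T=O(\log^22d)$ variables. Let $x$ be the tuple of assigned values, and consider
$$u_0v_0\prod_{l=0}^{s-1}\Psi(Z,u_{l+1}-2u_l)\,\Psi(Z,v_{l+1}-2v_l).$$
This form has degree $O(d\log^42d)$ and is nonzero at $x$. If it is nonzero at $y\in J^T$, then $u_l(y)=2^lu_0(y)$ and $v_l(y)=2^lv_0(y)$ for all $l$. Hence $u_0(y),v_0(y)\in U\setminus\{0\}$.

Next, multiply by $u_0-\lambda v_0$ for every ratio $\lambda\in\mathbb F_p$ of nonzero elements of $U$, except $u_+/u_-$. By (6), this adds $O(d\log2d)$ to the degree. At any $y$ where the product is nonzero,
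$$u_0(y)u_-\equiv v_0(y)u_+\pmod p.$$
Since $p>2d^2$, this is an equality of integers. The extremal choice of $u_\pm$ forces $u_0(y)=\pm u_+$.

Finally, for each $i$, multiply by $X_i-\lambda u_0$ for all $\lambda\in\pm J/u_+$ except $x_i/u_+$. This adds at most $2dT$ to the degree and leaves only $y=\pm x$. No factor vanishes at $x$, and the total degree is at most $D$ when $C_0$ is large enough. □

**Lemma 4.** *Of any two consecutive integers in $[D,p-2]$, at least one, say $n$, is the degree of a polynomial in $\mathcal P_n$.*

*Proof.* Define a linear functional on $\mathbb F_p[X_1,\dots,X_T]$ by
$$\mathcal L(G)=\sum_{y\in J^T}G(y)\prod_if_{y_i,0}.$$
By Lemma 3, there are constants $\alpha\ne0$ and $\alpha'$ such that
$$\mathcal L\big(\Theta X_1^{\,n-\deg\Theta}\big)=x_1^n\big(\alpha+(-1)^n\alpha'\big)\qquad(n\ge D).$$
This is nonzero for at least one of two consecutive $n$. For that $n$, some monomial $\prod_i X_i^{n_i}$ of degree $n$ has a nonzero image $\prod_i\mu_{n_i}$. The product of the $P_{n_i}$ with $n_i>0$ lies in $\mathcal P_n$ and has degree $n$. □

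### 4.3. Geometry of the matching

We now work over $\overline{\mathbb F}_p$. The next step is in the spirit of Castelnuovo's bound for curves, but admits a direct proof.

**Lemma 5.** *Some irreducible curve $\Gamma$ of degree at most $10$ contains more than $1000D$ points of $S$.*

*Proof.* By Lemma 4, the space $\mathcal P_{8D}+a\mathcal P_{8D-1}$ contains a polynomial of every degree in $[D+1,8D]$. Its codimension among polynomials of degree at most $8D$ is therefore at most $D+1$. The same lemma gives
$$\dim\mathcal P_{4D}\ge1+\lfloor(3D+1)/2\rfloor>D+1.$$
Hence, for each $0\le i\le4D$, some nonzero $P\in\mathcal P_{4D}$ satisfies $a^iP\in\mathcal P_{8D}+a\mathcal P_{8D-1}$. Passing to partners, we obtain
$$a^iX_i(b)=Y_i(b)+aZ_i(b)\quad\text{on }S,\tag{7}$$
with $\deg X_i\le4D$ and $\deg Y_i,\deg Z_i\le8D$. Here $X_i\ne0$, because $P$ has fewer than $M$ zeros.

For $i=2$, equation (7) has degree $2$ in $a$. Its factors involving only $b$ cover at most $8D$ points of $S$. So one of its other irreducible factors defines a curve $\Gamma$ containing at least $(M-8D)/2>1000D$ points of $S$. This curve has bidegree at most $(2,8D)$, and neither coordinate is constant on it.

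The polynomials
$$X_0-Y_0-aZ_0\qquad\text{and}\qquad X_i(Y_{i+1}+aZ_{i+1})-aX_{i+1}(Y_i+aZ_i)$$
vanish on $S$ and have bidegree at most $(2,12D)$. By Bézout's theorem, such a polynomial either vanishes on $\Gamma$ or has at most $40D$ zeros there. Thus they all vanish on $\Gamma$. By induction on $i$, equation (7) holds in the function field of $\Gamma$.

Counted with multiplicity, $b$ has at most two poles on $\Gamma$, while $a$ has $\beta=\deg_b\Gamma$ poles. Counting the poles of $a^{4D}=(Y_{4D}+aZ_{4D})/X_{4D}$ gives
$$4D\beta\le\beta+16D+8D.$$
Therefore $\beta\le8$, and $\Gamma$ has total degree at most $10$. □

We use the following form of the confluent Vandermonde determinant. For $r$ distinct nonzero elements $\rho$ and $i<p$, the sequences $n^l\rho^n$ with $0\le l<i$ are linearly independent on any $ri$ consecutive integers.

**Lemma 6.** *The curve $\Gamma$ is a line.*

*Proof.* By (4) and Bézout's theorem,
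$$P_n(a)=Q_n(b)\quad\text{on }\Gamma,\qquad n\le100d.\tag{8}$$
Fix a place of $\Gamma$ at which $a$ has a pole, of order $\alpha\le10$.

We first show that $b$ has the same pole order. Choose $1\le n_1\le2d$ with $\mu_{n_1}\ne0$. By (8), $b$ has a pole of some order $\beta$, and $\beta\deg Q_{n_1}=\alpha n_1$. Let $v$ be the least index such that $g_{j,v}\ne0$ for some $j\ne0$. Since $\deg Q_n\le\max(n-v,0)$, we have $v<n_1$ and
$$\alpha n_1\le\beta(n_1-v).\tag{9}$$
Choose $20d<l\le22d$ with $\sum_jg_{j,v}j^l\ne0$. Then $\deg Q_{l+v}=l$, and (8) gives $\beta l\le\alpha(l+v)<(\alpha+1)l$. Together with (9), this yields $\beta=\alpha$ and $v=0$.

Since $\alpha<p$, there is a local parameter $1/\tau$ with $a=\tau^\alpha$. In the expansion of $b$, let $\lambda\ne0$ be the coefficient of $\tau^\alpha$ and let $b_0$ be the constant term. Replace $b$ by $b-b_0$, and multiply each series $\sum_ig_{j,i}t^i$ by $E(jb_0t)$. This preserves (8) and the $g_{j,0}$. If $\Gamma$ is not a line, we now have
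$$b=\lambda\tau^\alpha+\nu\tau^{\alpha-\kappa}+\text{lower powers of }\tau,$$
with $\nu\ne0$, $\kappa\ge1$ and $\kappa\ne\alpha$. The function $b-\lambda a$ has at most ten zeros, counted with multiplicity, so $\kappa\le20$.

Compare the coefficients of $\tau^{\alpha n-\kappa}$ in (8), using (5). If $\alpha\nmid\kappa$, we obtain $\sum_jg_{j,0}j^n=0$ for $1\le n\le100d$, contradicting $v=0$. Otherwise $\kappa=\alpha i$ with $2\le i\le20$, and for $i<n\le100d$ we obtain
$$\frac\nu\lambda\sum_jg_{j,0}(\lambda j)^n=(n-1)\cdots(n-i+1)\sum_j\big[f_{j,i}j^{n-i}-g_{j,i}(\lambda j)^{n-i}\big].$$
At most $4d$ nonzero bases occur, and there are at least $4di$ consecutive values of $n$. We may therefore compare the polynomial multiplying each $\rho^n$ on the two sides. On the left it is constant. On the right it is a constant multiple of a polynomial of degree $i-1\ge1$. Both must vanish, so $g_{j,0}=0$ for all $j\ne0$. This again contradicts $v=0$. □

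*Proof of Theorem 2.* By Lemmas 5 and 6, at least $4d+1$ points of $S$ lie on a line. Since $S\subset\mathbb F_p^2$ is a matching, this line is $b=\lambda a+b_0$ with $\lambda\in\mathbb F_p^*$ and $b_0\in\mathbb F_p$.

Return to the original signals $f,g$. The function
$$a\mapsto f(\zeta^a)-g(\zeta^{\lambda a+b_0})$$
has at most $4d+1$ nonzero Fourier coefficients and at least $4d+1$ zeros. Chebotarëv's theorem [9] states that every square submatrix of the $p\times p$ Fourier matrix is invertible. Hence this function is identically zero.

The nonzero terms of $f$ and $g$ are therefore paired, with $j\equiv\lambda k\pmod p$ and $f_j=g_k\zeta^{kb_0}$. Any two pairs satisfy $jk'\equiv j'k\pmod p$, and so $jk'=j'k$ because $p>2d^2$. Thus either the signals are the same constant, or all pairs $(j,k)$ are integer multiples of one vector $(m,n)$ with $mn\ne0$. In both cases (2) holds, contradicting inequivalence. We conclude that $A(p,d)\le3000D$. □

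## 5. CONCLUSION

In this paper, we bounded the number of unlabeled samples, at unknown grid positions, that identify a bandlimited signal up to equivalence. Over odd grids, the worst case is $8d^2-O(d)$. On every prime grid with more than $2d^2$ points, $O(d\log^42d)$ samples suffice. These guarantees concern exact data, and we do not claim stability under noise or an efficient decoder. It remains open whether the logarithms can be removed and whether the constant $8$ also holds for even grids.

## References

[1] G. Elhami, A. Scholefield, B. Béjar Haro, and M. Vetterli, "Unlabeled sensing: Reconstruction algorithm and theoretical guarantees," in *Proc. IEEE ICASSP*, 2017.

[2] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, "Unlabeled sensing with random linear measurements," *arXiv:1512.00115*, 2015.

[3] I. Dokmanić, "Permutations unlabeled beyond sampling unknown," *arXiv:1812.00498*, 2018.

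[4] P. Marziliano and M. Vetterli, "Reconstruction of irregularly sampled discrete-time bandlimited signals with unknown sampling locations," *IEEE Transactions on Signal Processing*, vol. 48, no. 12, pp. 3462–3471, 2000.

[5] A. Mallick and A. Kumar, "Bandlimited field reconstruction from samples obtained at unknown random locations on a grid," *arXiv:1611.10211*, 2016.

[6] F. Beukers and C. J. Smyth, "Cyclotomic points on curves," in *Number Theory for the Millennium I*, pp. 67–85, A K Peters, 2002.

[7] P. Corvaja and U. Zannier, "On the maximal order of a torsion point on a curve in $\mathbb G_m^n$," *Rendiconti Lincei, Matematica e Applicazioni*, vol. 19, pp. 73–78, 2008.

[8] D. N. Bernstein, "The number of roots of a system of equations," *Functional Analysis and Its Applications*, vol. 9, pp. 183–185, 1975.

[9] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Mathematical Research Letters*, vol. 12, pp. 121–127, 2005.

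[10] M. Blickle, M. Mustaţă, and K. E. Smith, "Discreteness and rationality of F-thresholds," *Michigan Mathematical Journal*, vol. 57, pp. 43–61, 2008.

[11] E. Croot, I. Z. Ruzsa, and T. Schoen, "Arithmetic progressions in sparse sumsets," in *Combinatorial Number Theory*, pp. 157–164, de Gruyter, 2007.
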